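\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cH{\mathcal H}
\def\cR{\mathcal R}
\def\cC{\mathcal C}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\TV{\mathrm{TV}}
\def\Risk{\mathrm{Risk}}
\def\trans{^{\sf T}}
\def\F{{\rm F}}

\begin{document}
\title{\Large\bf The Value of a View: Limits of Multi-view Aggregated Two-Sample Tests under Local Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-view two-sample tests compute edge counts on $S$ weighted graphs, or for $S$ kernels, and combine them into one decision. We study how much this can gain over a single view. We consider two samples of equal size, graphs that depend arbitrarily on the $N$ pooled observations, and alternatives whose density ratio tends to one uniformly at a polynomial rate. Suppose that $S=N^{o(1)}$ and that the level of the test tolerates rounding errors $\delta=N^{-o(1)}$ in the standardized counts. Then one kernel, depending on the test and on the pooled distribution, detects every such alternative that the test detects with small error probabilities. It needs a sample larger by a factor $O(S^{1/4})$ for Mahalanobis aggregation, and by a factor $O(S^{1/2}\log^{3/2}(2S/\delta))$ for an arbitrary aggregation rule. Both powers of $S$ are optimal. For differences of unknown H\"older smoothness in a compact subinterval of $(0,1]$, we find the optimal separation rate for every number of views. At the above precision, the optimal adaptive rate requires a number of views of order $\log N$. Mahalanobis aggregation does not attain that rate with any number of views.
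\end{abstract}

\section{Introduction}\label{sec:intro}

Given independent samples $X_1,\ldots,X_m$ from $F_X$ and $Y_1,\ldots,Y_n$ from $F_Y$, the two-sample problem is to decide whether $F_X=F_Y$. Many nonparametric tests do so by adding up pairwise weights within each sample. The weights may come from a similarity graph \citep{fr79,cf17} or from a kernel \citep{gretton12}. The power depends strongly on this choice, and it has been worked out for particular graphs \citep{bh20,kanekar25} and particular kernels \citep{yz23}.

Because no choice suits all alternatives, recent methods use several. \citet{schrab23} and \citet{hsl24} combine kernel tests by multiple testing, and \citet{cb23} combine them by a Mahalanobis distance. The test MATES of \citet{mates} takes the Mahalanobis distance of the edge counts of $S$ weighted graphs, called views. Multiple graphs have since been used for change-point detection \citep{wu26}. \citet{mates} leave open how the views should be selected, whether a few can be as powerful as many, and what a continuum of views would offer.

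These questions call for bounds that hold over all choices of views. To illustrate, suppose that $F_X$ and $F_Y$ have densities on $[0,1]^d$ whose difference has unknown smoothness $t$. With $N=m+n$, write the smallest detectable $L^2$ distance as $(\lambda/N)^{2t/(4t+d)}$, so that $\lambda$ is the price of not knowing $t$. The best possible price is of order $(\log\log N)^{1/2}$ \citep{spokoiny96,ingster00}, and the standard adaptive tests use about $\log N$ resolutions. These results do not say whether one ingenious graph would do equally well, or whether the Mahalanobis distance is a good way to combine graphs. Table~\ref{tab:price} shows that both answers are negative.

\begin{table}[!htbp]
\centering
\caption{Order of the smallest price $\lambda$ over all choices of views, under the conditions of Theorem~\ref{thm:adapt}.}\label{tab:price}
\begin{tabular}{lccc}
\toprule
Rule & One view & $S\le\log N$ views & Unlimited views\\\midrule
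Mahalanobis & $(\log N)^{1/2}$ & $(\log N)^{1/2}S^{-1/4}$ & $(\log N)^{1/4}$\\
Best possible & $(\log N)^{1/2}$ & $(\log N)^{1/2}\{\log(2S)/S\}^{1/2}$ & $(\log\log N)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The table is one instance of a general law. We take $m=n$ and an arbitrary family of alternatives, on an arbitrary sample space, whose density ratios are uniformly within a negative power of $N$ of one. The number of views and the reciprocal of the numerical precision are $N^{o(1)}$. Relative to the best single kernel, Mahalanobis aggregation of $S$ views then reduces the sample size needed for small error probabilities by a factor at most of order $S^{1/4}$. No rule reduces it by more than $S^{1/2}$ times logarithmic factors. For lower bounds based on diffuse priors, defined in Section~\ref{sec:method}, the sharp factor is $\{S/\log(2S)\}^{1/2}$. A further bound limits Mahalanobis aggregation whatever the number of views and the precision. To our knowledge, these are the first lower bounds on the number of graphs or kernels that a two-sample test needs.

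Section~\ref{sec:method} defines the tests under study, and Section~\ref{sec:perf} explains the two exponents in a simple model. Section~\ref{sec:theory} states the general results, and Section~\ref{sec:adapt} applies them to unknown smoothness. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material that follows.

\section{Method}\label{sec:method}

Let $m=n=N/2$. List the pooled observations in uniformly random order as $Z=(Z_1,\ldots,Z_N)$. Put $y_i=1$ if $Z_i$ belongs to the first sample and $y_i=-1$ otherwise. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\F$ for the Euclidean, operator and Frobenius norms.

\textbf{Views.} A view is a symmetric $N\times N$ matrix $W$ with zero diagonal that is a measurable function of $Z$. This includes all weighted similarity graphs, as well as kernels tuned on the pooled sample. Its edge counts $U_x$ and $U_y$ are the sums of $W_{ij}$ within the first and the second sample. Let $\widehat W$ be the orthogonal projection of $W$ onto the symmetric matrices with zero diagonal and zero row sums. Let $W_v$ be the centered vector of row sums of $W$. After centering under the permutation null distribution, $2(U_x+U_y)$ equals $y\trans\widehat Wy$ and $U_x-U_y$ equals $W_v\trans y$. By \citet[Section 4]{mates}, statistics of these two types are uncorrelated, with variances
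\[
\frac{2N(N-2)}{(N-1)(N-3)}\|\widehat W\|_\F^2\qquad\text{and}\qquad\frac N{N-1}|W_v|^2 .
\]
For $S$ views, let $v_S$ collect the $k=2S$ centered counts, and let $\Sigma_S$ be its permutation covariance. The standardized vector $u=(\Sigma_S^+)^{1/2}v_S$, defined with the Moore--Penrose inverse, therefore has coordinates
\begin{equation}\label{eq:u}
u_s(y)=y\trans B_sy+b_s\trans y,\qquad\sum_{s\le k}\bigl(2\|B_s\|_\F^2+|b_s|^2\bigr)\le k .
\end{equation}
Here $B_s$ is symmetric with zero diagonal, $B_s\mathbf 1=0$ and $b_s\trans\mathbf 1=0$.

\textbf{Aggregation Rules.} An $S$-view test rejects when $u\in\cR$, where $\cR\subset\RR^k$ is any measurable region and may depend on $Z$. A \emph{Mahalanobis test} has $\cR=\{|u|>\tau(Z)\}$. Since $|u|^2$ is the statistic $T_S$ of \citet{mates}, this covers MATES with a chi-square or a permutation critical value.

For arbitrary rules, some limit on numerical precision is needed. If $W_{ij}=2^{-i}+2^{-j}$, then $U_x-U_y$ encodes all the labels, and one view reproduces every test. Let $\cR^\delta$ be the $\delta$-neighborhood of $\cR$, with $\cR^0=\cR$. We call $\PP(u\in\cR^\delta)$, computed under the null hypothesis, the \emph{type-I error at precision $\delta$}. It is the type-I error when $u$ is subject to the worst rounding error of size $\delta$.

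\textbf{Alternatives.} Any pair of distributions can be written as
\[
F_X=(1+h)\mu,\qquad F_Y=(1-h)\mu,
\]
where $\mu$ is the pooled distribution, $|h|\le1$ and $\int h\,d\mu=0$. We call $h$ the contrast and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. For a given $\mu$ and a family $\cH$ of contrasts, the risk of a test is
\[
\Risk_\delta=\PP_0(u\in\cR^\delta)+\sup_{h\in\cH}\PP_h(u\notin\cR).
\]
A test that ignores the data has risk one. For a finitely supported prior $\pi$ on $\cH$, and independent $h,h'\sim\pi$, define
\[
\omega_\ell(\pi)=N\bigl(\EE\langle h,h'\rangle^\ell\bigr)^{1/\ell}\quad(\ell=2,4),\qquad
\rho(\cH)=\inf_\pi\bigl(\EE\langle h,h'\rangle^2\bigr)^{1/2}.
\]
Fix a constant $\nu>0$. We call $\pi$ \emph{diffuse} if $N\,\EE\langle h,g\rangle^2\le N^{-\nu}$ for every unit vector $g\in L^2(\mu)$, so that no single feature carries much of the signal. We call observation $i$ a \emph{hub} if $\sum_s(b_{s,i}^2+|B_se_i|^2)>N^{-\nu}$, where $e_i$ is the $i$th coordinate vector.

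\begin{remark}
The quantities $\omega_\ell$ are familiar from the low-degree method \citep{kwb19}, which bounds the mean of a polynomial statistic. \citet{dklp25} prove lower bounds for thresholded polynomials in non-Gaussian component analysis. Our bounds depend on the number of statistics, and they allow any function of them. In another direction, \citet{svv23} study adaptive testing when distributed machines send a limited number of bits. Counting bits gives nothing in our setting, where all the data are in one place and the optimal test is a single bit.
\end{remark}

\section{Performance Analysis}\label{sec:perf}

An idealized calculation shows where the exponents come from. It is not used in the proofs. Suppose there are $L$ unrelated types of difference. Each has its own standardized edge count, and these counts are independent $N(0,1)$ under the null hypothesis. Under the alternative, one unknown count has mean $\lambda$, which is proportional to the sample size.

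With $S\le L$ views, we can split the types into $S$ equal groups and add the graphs in each group. One standardized view then has mean $\lambda(S/L)^{1/2}$. The Mahalanobis statistic has null standard deviation $(2S)^{1/2}$, so it needs $\lambda\gtrsim L^{1/2}S^{-1/4}$. The largest coordinate has null size about $\{\log(2S)\}^{1/2}$, so it needs $\lambda\gtrsim L^{1/2}\{\log(2S)/S\}^{1/2}$.

A general lower bound has to exclude several ways of doing better. The views can be chosen after seeing $Z$. The counts need not be asymptotically normal. They can also nearly satisfy algebraic relations, in which case a nonlinear rule can cancel their leading terms and read what lies underneath. The next section shows that none of this changes the exponents for local alternatives.

\section{Theoretical Properties}\label{sec:theory}

We first describe what one view can do, and then bound what $S$ views can do. The first result is a form of the classical extremal problem for quadratic tests \citep{is03}. It needs no condition on the contrasts.

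\begin{theorem}\label{thm:one}
Let $\alpha,\beta\in(0,1)$ and $\rho(\cH)>0$. There is a positive semidefinite kernel $w$, depending only on $\mu$ and $\cH$, with the following property. The Mahalanobis test with the single view $W_{ij}=w(Z_i,Z_j)$, $i\ne j$, and $\tau=1+(2/\alpha)^{1/2}$ has type-I error at most $\alpha$ at precision $1$ whenever $F_X=F_Y$. Its power is at least $1-\beta$ on $\cH$ if $N\ge C_{\alpha,\beta}/\rho(\cH)$.
\end{theorem}

The proof is in Supplementary S.2.1. In the remaining results $N\to\infty$, and the sample space, $\mu$, $\cH$, $\pi$, $S$, $\delta$ and the test may all change with $N$. We use two conditions:
\begin{enumerate}
\item[(1)] $\|h\|_\infty\le N^{-\nu}$ for every $h\in\cH$;
\item[(2)] $0<\delta\le1$ and $S/\delta=N^{o(1)}$.
\end{enumerate}
Since $\nu$ may be arbitrarily small, Condition (1) allows alternatives much farther from the null than the usual $N^{-1/2}$ neighborhood.

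\begin{theorem}\label{thm:any}
Assume Conditions (1) and (2). For each $\varepsilon>0$ there is $c=c(\varepsilon)>0$ such that every sequence of $S$-view tests has $\liminf\Risk_\delta\ge1-\varepsilon$, provided that $\cH$ carries a prior $\pi$ for which either
\begin{enumerate}
\item[(a)] $\omega_2(\pi)\le c\,S^{-1/2}\log^{-3/2}(2S/\delta)$, or
\item[(b)] $\pi$ is diffuse and $\omega_2(\pi)\le c\,\{\log(2S)/S\}^{1/2}$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary S.2.2. After replacing the labels by Gaussian variables, we give the test about $S\log^3(2S/\delta)$ adaptively chosen noisy linear measurements. They contain almost no signal, but conditioning on them removes the near-relations among the counts. \citet{dds14} regularize several quadratic forms by removing enough directions to obtain a joint central limit theorem. For (a) we can afford only a nearly linear number of directions, and we prove smoothness of the joint law in place of normality.

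For Mahalanobis aggregation the gain is smaller.

\begin{theorem}\label{thm:mah}
Assume Conditions (1) and (2). For each $\varepsilon>0$ there is $c=c(\varepsilon)>0$ such that, if $\omega_2(\pi)\le cS^{-1/4}$ for a prior $\pi$ on $\cH$, every sequence of Mahalanobis tests with $S$ views has $\liminf\Risk_\delta\ge0.01$. If in addition the views have no hubs, or $\pi$ is diffuse, then $\liminf\Risk_\delta\ge1-\varepsilon$.
\end{theorem}

The proof is in Supplementary S.2.3. As $\cH$ is arbitrary, we may take it to be the set of local alternatives that a given test detects.

\begin{corollary}\label{cor:fuse}
Consider $S$-view tests that satisfy Condition (2) and have type-I error at most $\alpha$ at precision $\delta$ under $\mu$. Let $\cH$ consist of all contrasts with $\|h\|_\infty\le N^{-\nu}$ against which the power is at least $1-\beta$, where $\alpha,\beta>0$ and $\alpha+\beta<1$. For large $N$, a single-kernel test attains the same error bounds on all of $\cH$ with any sample size
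\[
N'\ge C_{\alpha,\beta}\,S^{1/2}\log^{3/2}(2S/\delta)\,N .
\]
For Mahalanobis tests, $N'\ge C_{\alpha,\beta}S^{1/4}N$ suffices if the views have no hubs or if $\alpha+\beta<0.01$.
\end{corollary}

Indeed, Theorems~\ref{thm:any} and~\ref{thm:mah}, applied along subsequences, bound $N\rho(\cH)$ from below, and Theorem~\ref{thm:one} supplies the kernel. Section~\ref{sec:adapt} shows that the powers $1/2$ and $1/4$ cannot be lowered, and that the logarithm in Theorem~\ref{thm:any}(b) is exact.

The next result concerns unlimited aggregation. A continuum of views spans a finite-dimensional space of matrices, so it is included.

\begin{theorem}\label{thm:inf}
Assume Condition (1). For each $\varepsilon>0$ there is $c=c(\varepsilon)>0$ such that, if $\omega_4(\pi)\le c$ for a prior $\pi$ on $\cH$, every sequence of Mahalanobis tests, with any number of views, has $\liminf\Risk_0\ge1-\varepsilon$.
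\end{theorem}

The proof is in Supplementary S.2.4. It applies to any test that thresholds a polynomial of degree four in the labels, with coefficients depending on $Z$.

\begin{remark}\label{rem:parity}
Condition (1) cannot simply be dropped from Theorems~\ref{thm:any} and~\ref{thm:mah}. Let $\mu$ be uniform on the group $\{0,1\}^d$, and let $\cH$ be its nontrivial characters, so that $\rho(\cH)=(2^d-1)^{-1/2}$. Fix $S$ and take $N\asymp2^{d/3}$. The events that given quadruples of observations sum to zero are pairwise independent. Hence, with probability tending to one, each of $S$ equal blocks of $Z$ contains such a quadruple. For each block, let $W$ consist of two disjoint edges on its quadruple, and use the view $\widehat W$. The four labels have product one under every $h\in\cH$, so $T_S\to2S$. Under the null, $T_S/2$ is asymptotically binomial$(S,1/2)$. Risk $2^{-S}+o(1)$ is thus attainable, although $N\rho(\cH)\to0$.
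\end{remark}

\section{Analysis of Unknown Smoothness}\label{sec:adapt}

Fix $d$, $0<t_0<t_1\le1$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\mathcal A(\lambda)$ be the set of pairs of densities on $[0,1]^d$, with values in $[1/2,2]$, whose half-difference $f$ satisfies
\[
|f(z)-f(z')|\le|z-z'|^t\ \text{ for all }z,z',\qquad\|f\|_2\ge(\lambda/N)^{2t/(4t+d)}
\]
for some $t\in[t_0,t_1]$. The pooled density is unknown. A test \emph{succeeds at price $\lambda$} if its type-I error at precision $\delta$ is at most $\alpha$ whenever $F_X=F_Y$, and its power is at least $1-\beta$ on $\mathcal A(\lambda)$.

\begin{theorem}\label{thm:adapt}
Let $\delta=N^{-o(1)}\le1$, let $S\ge1$ be arbitrary, and put $\bar S=\min(S,\log N)$. Define
\[
\lambda_{\rm M}=(\log N)^{1/2}\bar S^{-1/4},\qquad
\lambda_*=(\log N)^{1/2}\{\log(2\bar S)/\bar S\}^{1/2}.
\]
There are $c,C>0$, depending only on $d,t_0,t_1,\alpha,\beta$, such that the following hold for large $N$.
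\begin{enumerate}
\item[(a)] Some Mahalanobis test with at most $S$ views succeeds at price $C\lambda_{\rm M}$, and none succeeds at price $c\lambda_{\rm M}$.
\item[(b)] Some test with at most $S$ views succeeds at price $C\lambda_*$, and none succeeds at price $c\lambda_*$.
\end{enumerate}
Moreover, no Mahalanobis test succeeds at price $c(\log N)^{1/4}$, even when $\delta=0$.
\end{theorem}

The proof is in Supplementary S.2.5. Part (b) shows that the price $(\log\log N)^{1/2}$ is attainable exactly when $S\gtrsim\log N$.

The optimal views are simple. At level $j$, partition $[0,1]^d$ into $D_j=4^{jd}$ equal cubes. Use the levels with $N^{\kappa}\le D_j\le N^{2-\kappa}$, for a small constant $\kappa>0$, and split them into $S'\asymp\bar S$ intervals $I_1,\ldots,I_{S'}$ of comparable length, with $S'\le S$. If the smallest cube containing two points has level $j\in I_s$, join them in graph $W^{(s)}$ with weight $D_j^{1/2}$. The views are the centered matrices $\widehat W^{(s)}$. Part (a) uses the statistic $|u|$, and part (b) uses the largest absolute coordinate after decorrelating the $S'$ standardized counts. In both cases the critical value is the permutation quantile plus one.

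\section{Discussion}\label{sec:disc}

For local alternatives and under Condition (2), the benefit of multiple views is governed by a power of their number, and the power depends on the aggregation rule. With a bounded number of views and fixed precision, aggregation saves at most a constant factor over a well-chosen kernel. With many views, the Mahalanobis distance loses part of what they offer. In the smoothness problem, replacing it by a maximum recovers the loss.

Several questions remain. The kernel in Corollary~\ref{cor:fuse} depends on $\mu$, so it is a benchmark and not a procedure for choosing views from data. For priors that are not diffuse, Theorem~\ref{thm:any} leaves a logarithmic gap, and with hubs Theorem~\ref{thm:mah} gives only the risk bound $0.01$. We have treated equal sample sizes only. Finally, the simulations of \citet{mates} involve small samples in high dimension, with contrasts of order one. Our lower bounds do not cover that regime, and Remark~\ref{rem:parity} shows that data-dependent graphs can gain much more when contrasts are that large.

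\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Material}

\section{Preliminary Results}

Put $\eta=N^{-\nu}$. A quantity is \emph{negligible} if it is $O(N^{-c})$ for some $c>0$. Under Condition (2), it stays negligible when multiplied by a fixed power of $S/\delta$. Constants $C_\varepsilon$ depend only on $\varepsilon$. It suffices to prove the risk bounds with $\varepsilon$ replaced by a fixed multiple of $\varepsilon$.

For a multilinear polynomial $p$, possibly vector-valued, $\|p\|^2$ is the sum of its squared coefficients. We call $p$ \emph{harmonic} if $p(y+t\mathbf 1)=p(y)$ for all $y$ and $t$. The map $u$ in \eqref{eq:u} is harmonic. We use five known facts.
\begin{enumerate}
\item[(F1)] For independent positive semidefinite $M\times M$ matrices with $\|A_i\|\le L$, we have $\EE\|\sum A_i\|\le2\|\sum\EE A_i\|+L\log M$ \citep[Theorem 5.1.1]{tropp15}.
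\item[(F2)] Let $X$ be a centered Gaussian matrix with $\|\EE XX\trans\|\le v^2$, $\|\EE X\trans X\|\le v^2$ and $\EE\|X\|_\F^2\le kv^2$. Then $\EE\|X\|\le Cv\sqrt{\log2k}$. This is the noncommutative Khintchine inequality \citep{buchholz01} with Schatten exponent $2\lceil\log2k\rceil$.
\item[(F3)] A vector-valued polynomial of degree $\ell$ in independent uniform signs satisfies $\EE|p|^4\le9^\ell\|p\|^4$. Hence $\PP(|p|^2\ge x\|p\|^2)\ge(1-x)^29^{-\ell}$ for $0<x<1$ \citep[Chapter 9]{od14}.
\item[(F4)] A polynomial of degree at most four in Gaussian variables satisfies $\PP\{|p|<x(\EE p^2)^{1/2}\}\le Cx^{1/4}$ \citep{cw01}.
\item[(F5)] On the sign vectors with a given sum, any polynomial agrees with a harmonic multilinear polynomial of no larger degree \citep{fm19}.
\end{enumerate}

Write $\theta=(h(Z_1),\ldots,h(Z_N))$. The first lemma holds simultaneously for all $p$ and $K$. This is what allows the views to depend on $Z$.

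\begin{lemma}\label{lem:prior}
Assume Condition (1). Let $\ell\in\{2,4\}$ and $\omega_\ell(\pi)\le\gamma$, where $N^{-o(1)}\le\gamma\le1$. We can replace $\pi$ by another prior on $\cH$ such that, with probability at least $1-\varepsilon$ over independent $Z_i\sim\mu$,
\begin{align}
\int p(\theta)^2\,d\pi&\le C_\varepsilon\gamma^j\|p\|^2,\label{eq:P1}\\
\int\theta\trans K\theta\,d\pi&\le C_\varepsilon(\gamma\|K\|_\F+\zeta\,\tr K)\label{eq:P2}
\end{align}
for all homogeneous multilinear $p$ of degree $j\le\ell$ and all $K\succeq0$. Here $\zeta$ is negligible. If the original prior is diffuse, the term $\gamma\|K\|_\F$ can be omitted.
\end{lemma}

\begin{proof}
Take the empirical distribution of $N^5$ draws from $\pi$. The expectation of its $\omega_\ell^\ell$ is at most $\gamma^\ell+1/N$. The expected squared Hilbert--Schmidt change in $N\int h\otimes h\,d\pi$ is at most $N^{-3}$. Fix a realization within three times both bounds. By Markov's inequality, conditioning it on a suitable set of mass at least $1/2$ gives a prior with
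\[
\max_h\int|N\langle h,h'\rangle|^\ell\,d\pi(h')\le C\gamma^\ell,
\]
where the maximum is over its support.

Let $\cC$ be the operator on $L^2(\pi)$ with kernel $N\langle h,h'\rangle$, and let $\circ$ denote the pointwise product of kernels. Then $\|\cC\|_\F\le C\gamma$, and Schur's test gives $\|\cC^{\circ j}\|\le C\gamma^j$ for $0\le j\le\ell$. In the diffuse case $\|\cC\|$ is negligible. For a set $I$ of indices, let $\cC_I$ have kernel $\sum_{i\in I}h(Z_i)h'(Z_i)$. Put $\zeta=5\eta^2\log N$. For a fixed positive semidefinite kernel $A$, the operator $A\circ\cC_I$ is a sum of independent positive operators of norm at most $\eta^2\|A\|$. By (F1),
\[
\EE\|A\circ\cC_I\|\le2\|A\circ\cC\|+\zeta\|A\|.
\]
Iterating gives $\EE\|\cC_{I_1}\circ\cdots\circ\cC_{I_j}\|\le C\gamma^j$ for disjoint $I_1,\ldots,I_j$. Now average over random partitions of the indices into $j$ sets. The operator with kernel $\sum_{|I|=j}\prod_{i\in I}h(Z_i)h'(Z_i)$ then has expected norm at most $C\gamma^j$. Its norm is the supremum of $\int p(\theta)^2d\pi/\|p\|^2$, so Markov's inequality gives \eqref{eq:P1}.

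Apply (F1) also to $(\cC+\zeta)^{-1/2}\cC_{\{1,\ldots,N\}}(\cC+\zeta)^{-1/2}$. With the required probability, $\cC_{\{1,\ldots,N\}}\preceq C_\varepsilon(\cC+\zeta)$. The left side has the same nonzero eigenvalues as $\int\theta\theta\trans d\pi$. Von Neumann's trace inequality gives \eqref{eq:P2}. In the diffuse case, absorb $\|\cC\|$ into $\zeta$.
\end{proof}

Both bounds persist if the coordinates of $\theta$ in a set depending on $Z$ are replaced by zero. Also, for every symmetric matrix $W$, \eqref{eq:P1} implies
\begin{equation}\label{eq:P3}
\Bigl\{\int(\theta\trans W\theta)^2d\pi\Bigr\}^{1/2}\le C_\varepsilon\gamma\|W\|_\F+\eta^2\sum_i|W_{ii}|.
\end{equation}

Next we remove the constraint $m=n$. Let the pairs $(Z_i,y_i)$ be independent, with $Z_i\sim\mu$, $y_i=\pm1$ and $\EE(y_i\mid Z_i)=h(Z_i)$. Obtain a balanced vector $\bar y$ by flipping $q=|\sum y_i|/2$ labels chosen uniformly from the majority class. For a multilinear $p$ with homogeneous parts $p_j$, put $\Xi_p(y)=\sum_j\sum_I|\partial_Ip_j(y)|^2$, where $I$ runs over all sets of indices, including the empty set.

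\begin{lemma}\label{lem:balance}
Uniformly over $\|h\|_\infty\le\eta$, the law of $(Z,\bar y)$ is within $o(1)$ in total variation of the two-sample law. If $p$ is harmonic, has degree at most four and is determined by $Z$, then $|p(\bar y)-p(y)|^2=O_P(N^{-1/4})\,\Xi_p(\theta)$.
\end{lemma}

\begin{proof}
The labels are marginally uniform, so $q=O_P(N^{1/2})$. Suppose that the majority label is $1$; the other case is symmetric. Given $q$ and $\bar y$, the data follow the two-sample law, except that a uniform $q$-subset of the second sample comes from $F_X$. Since $\chi^2(F_X\|F_Y)\le C\eta^2$, the chi-square divergence from the two-sample law is at most $\EE(1+C\eta^2)^H-1$, where $H$ is the overlap of two independent such subsets. Comparison with sampling with replacement \citep{hoeffding63} bounds this by $\exp(C\eta^2q^2/n)-1=o_P(1)$.

For the second claim, let $q\ge1$ and flip each majority label independently with probability $\varpi=q/(n+q)$. The resulting vector has mean $(1-\varpi)y-\varpi\mathbf 1$ and coordinate variances at most $4\varpi$. Expand $p$ about this mean and use harmonicity. The mean squared change in $p$ is at most $C\varpi\,\Xi_p(y)$. Exactly $q$ flips occur with probability at least $cq^{-1/2}$, and conditioning on this event gives $\bar y$. Thus
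\[
\EE\{|p(\bar y)-p(y)|^2\mid Z,y\}\le Cq^{3/2}N^{-1}\Xi_p(y).
\]
Finally, expansion about $\theta$ gives $\EE\{\Xi_p(y)\mid Z\}\le C\,\Xi_p(\theta)$.
\end{proof}

The next lemma is a Lindeberg argument, as in \citet{moo10}. Fix $Z$, let $J$ be the set of hubs, and let $\theta^\circ$ be $\theta$ with its coordinates in $J$ set to zero. Let $x$ have independent coordinates, which are uniform signs on $J$ and $N(\theta_i,1)$ elsewhere. Let $G\s\!im N(0,I_k)$ be independent noise. Put $B=\sum_sB_s^2$ and $K_0=2\eta B(\eta+B)^{-1}$.

\begin{lemma}\label{lem:gauss}
For $0<\sigma\le1$, conditionally on $Z$,
\[
\TV\{u(y)+\sigma G,\,u(x)+\sigma G\}\le C\sqrt{k\eta}+C\sigma^{-3}(k+{\theta^\circ}\trans B\theta^\circ)(\eta+{\theta^\circ}\trans K_0\theta^\circ)^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $|J|\le k/\eta$, replacing $y_J$ by uniform signs costs at most $C\sqrt{k\eta}$. Replace the other coordinates one at a time. For any set $A$, the function $v\mapsto\PP(v+\sigma G\in A)$ has second and third derivatives bounded by $C\sigma^{-3}$. The map $u$ is affine in each coordinate. The means of $y_i$ and $x_i$ agree, and their variances differ by at most $\eta^2$. Step $i$ therefore costs at most $C\sigma^{-3}(\eta^2d_i+d_i^{3/2})$, where
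\[
d_i=\sum_s\{b_{s,i}^2+|B_se_i|^2+(B_s\theta^\circ)_i^2\}.
\]
We have $\sum_id_i\le k+{\theta^\circ}\trans B\theta^\circ$. For $i\notin J$, the matrix $K_i=\sum_sB_se_ie_i\trans B_s$ satisfies $K_i\preceq\eta I$ and $K_i\preceq B$. The function $2\eta t/(\eta+t)$ is operator monotone and is at least $t$ on $[0,\eta]$. Hence $K_i\preceq K_0$ and $d_i\le\eta+{\theta^\circ}\trans K_0\theta^\circ$.
\end{proof}

The last lemma concerns quadratic maps with no dominant direction. It uses Gaussian integration by parts and Stein kernels, for which see \citet{np12}.

\begin{lemma}\label{lem:regular}
Let $g$ and $G$ be independent standard Gaussian vectors, and let
\[
F_s=c_s+b_s\trans g+g\trans W_sg+(\Theta G)_s,\qquad s=1,\ldots,k,
\]
with $W_s$ symmetric. Let $\mathcal J$ be the matrix whose columns are the gradients of the $F_s$ in $(g,G)$. Suppose that $\EE\mathcal J\trans\mathcal J=I$ and that $A=\sum_s(b_sb_s\trans+4W_s^2)\preceq I/r$ for some $r\ge1$. Then:
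\begin{enumerate}
\item[(i)] $\TV(F+\Delta,F)\le C(\EE|\Delta|^2)^{1/2}+Cr^{-1/2}\log2k$ for every affine function $\Delta$ of $g$;
\item[(ii)] $I/2\preceq\Cov F\preceq I$ and $\TV\{F,N(\EE F,\Cov F)\}\le C(k^3/r)^{1/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Conditioning of $\mathcal J$.} Put $V_s=2W_s$ and $V_w=\sum w_sV_s$. Then $\|V_w\|_\F\le|w|$ and $\sum V_s^2\preceq I/r$. Let $X$ have columns $V_sg$, and let $X'$ be the same matrix for an independent copy $g'$. By (F2), $\EE\|X\|\le C\sqrt{\log2k}$. Jensen's inequality and a rotation of $(g,g')$ through $45^\circ$ give
\[
\EE\|X\trans X-\EE X\trans X\|\le2\,\EE\|X\trans X'\|.
\]
Given $g'$, the $k\times k$ Gaussian matrix $X\trans X'$ has variance parameters at most $\|X'\|^2/r$ and $\|H\|^2$, where $H$ is the linear map $w\mapsto(V_wV_tg')_{t\le k}$. Now $\EE|Hw|^2\le|w|^2/r$ and, for $z=(z_t)_{t\le k}$,
\[
\EE|H\trans z|^2=\sum_s\Bigl|\sum_tV_tV_sz_t\Bigr|^2\le\frac1r\sum_{s,t}|V_sz_t|^2\le\frac{|z|^2}{r^2}.
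\]
Applying (F2) to $H$, and then to $X\trans X'$, gives $\EE\|X\trans X'\|\le Cr^{-1/2}\log2k$. The matrix with columns $b_s$ has norm at most $r^{-1/2}$. It follows that
\begin{equation}\label{eq:cond}
\EE\|\mathcal J\trans\mathcal J-I\|\le Cr^{-1/2}\log2k .
\end{equation}

\emph{Part (i).} We may assume $\EE|\Delta|^2\le0.01$. The matrix $\mathcal J$ is a $1$-Lipschitz function of $g$. Choose a $C$-Lipschitz cutoff $\chi(g)\in[0,1]$ that equals one when all singular values of $\mathcal J$ lie in $[0.9,1.1]$, and vanishes unless they all lie in $[0.8,1.2]$. For $0\le t\le1$, let $\mathcal J_t$ be the gradient matrix of $F+t\Delta$. On the support of $\chi$, its singular values lie in $[1/2,2]$. There we define
\[
w=(\mathcal J_t\trans\mathcal J_t)^{-1}\Delta,\qquad z=\mathcal J_tw,\qquad v=\chi z .
\]
Differentiating $z$ produces $\partial_j\Delta$, $(\partial_j\mathcal J_t)w$ and $(\partial_j\mathcal J_t)\trans z$, each multiplied by a matrix of bounded norm. Moreover,
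\[
\sum_j|(\partial_j\mathcal J_t)w|^2=\|V_w\|_\F^2\le|w|^2,\qquad\sum_j|(\partial_j\mathcal J_t)\trans z|^2\le|z|^2/r .
\]
Thus $\EE|v|^2+\EE\|\nabla v\|_\F^2\le C\EE|\Delta|^2$. The left side bounds the second moment of the Gaussian divergence $\nabla^*v$. For a smooth $\psi$ with values in $[0,1]$, since $\mathcal J_t\trans v=\chi\Delta$,
\[
\frac d{dt}\EE\{\chi\,\psi(F+t\Delta)\}=\EE\{\psi(F+t\Delta)\,\nabla^*v\}.
\]
Integrate over $t$, and bound $\EE(1-\chi)$ by \eqref{eq:cond}.

\emph{Part (ii).} The quadratic terms contribute $2\tr W_sW_t$ to $\Cov F$ and $4\tr W_sW_t$ to $\EE\mathcal J\trans\mathcal J$, while the linear terms contribute equally. This proves the first claim. A Stein kernel of $F$ is
\[
\Lambda_{st}=(b_s+2W_sg)\trans(b_t+W_tg)+(\Theta\Theta\trans)_{st},
\]
and $\EE\|\Lambda-\Cov F\|_\F^2\le C\tr A^2\le Ck/r$. An indicator convolved with $N(0,e^2I)$, $e>0$, has Hessian of Frobenius norm at most $Ce^{-2}$. After this noise is added, Gaussian interpolation thus bounds the total variation distance by $Ce^{-2}(k/r)^{1/2}$. By part (i), adding the noise changes each law by at most $Ce\sqrt k+Cr^{-1/2}\log2k$. Take $e=r^{-1/6}$.
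\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:one}}

For a fixed symmetric kernel $w$, the statistic $y\trans\widehat Wy$ is $N^2(N-2)/\{4(N-1)\}$ times the unbiased squared maximum mean discrepancy. Since $F_X,F_Y\le2\mu$, Hoeffding's decomposition gives
\begin{equation}\label{eq:ustat}
\begin{aligned}
\EE_h\,y\trans\widehat Wy&=\frac{N^2(N-2)}{N-1}\langle h,wh\rangle,\\
\Var_h(y\trans\widehat Wy)&\le C(N^2\|w\|_2^2+N^3\|wh\|_2^2),
\end{aligned}
\end{equation}
where $w$ also denotes the integral operator on $L^2(\mu)$.

Let $\rho w$, with $\rho=\rho(\cH)$, be the element of least norm in the closed convex hull of $\{h\otimes h:h\in\cH\}$. Then $w\succeq0$ and $\|w\|_2=1$. By the projection theorem, $\langle h,wh\rangle\ge\rho$ on $\cH$. Also $\|wh\|_2^2\le\langle h,wh\rangle$ and $\EE_h\|\widehat W\|_\F^2\le4N^2$. By Chebyshev's and Markov's inequalities, the standardized value of $y\trans\widehat Wy$ exceeds $\tau$ with probability at least $1-\beta$ when $N\rho\ge C_{\alpha,\beta}$. This value is at most $|u|$. The level follows because $\EE|u|^2\le2$ under the permutation null.\qed

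\subsection{Proof of Theorem~\ref{thm:any}}

\emph{Step 1: reduction to a Gaussian problem.} Let $\gamma$ be the assumed upper bound on $\omega_2(\pi)$, and apply Lemma~\ref{lem:prior}. Put $\sigma=\varepsilon\delta/\sqrt k$, so that $\PP(|\sigma G|\ge\delta/2)\le4\varepsilon^2$. The error probabilities of the test $\{u+\sigma G\in\cR^{\delta/2}\}$ then sum to at most $\Risk_\delta+8\varepsilon^2$.

On the event of Lemma~\ref{lem:prior}, the $\pi$-averages of $\Xi_u(\theta)$ and ${\theta^\circ}\trans B\theta^\circ$ are at most $C_\varepsilon k$. The average of ${\theta^\circ}\trans K_0\theta^\circ$ is negligible, because $\tr K_0\le k$ and $\|K_0\|\le2\eta$. By Lemmas~\ref{lem:balance} and~\ref{lem:gauss}, at a cost $o(1)$ we may assume that the $Z_i$ are independent draws from $\mu$ and that the test observes
\[
Y=u(x)+\sigma G .
\]
The pair $(Z,x_J)$ has the same law under both hypotheses, and we condition on it. From now on, $x$ and $\theta$ denote the coordinates outside $J$. Thus $x\sim N(\theta,I)$ and $Y=Q(x)+\sigma G$ for a quadratic map $Q$, with $\theta=0$ under the null. Let $X(x)$ have columns $\nabla Q_s(x)$. Under the null, $\|X\|_\F^2$ has mean at most $2k$ after averaging over $x_J$.

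\emph{Step 2: revealing linear measurements.} We use a log-determinant potential, in the spirit of the decompositions of \citet{eldan20}. Start from $m_0=0$ and $M_0=I$. Suppose that, after $j$ measurements, the null conditional law of $x$ is $N(m_j,M_j)$. Write $x=m_j+M_j^{1/2}g$, let $\EE_j$ be the null conditional expectation, and set
\[
\Gamma_j=\sigma^2I+\EE_j(X\trans M_jX),\qquad A_j=M_j^{1/2}\,\EE_j(X\Gamma_j^{-1}X\trans)\,M_j^{1/2}.
\]
Note that $\tr A_j\le k$. Fix $r\ge1$, and stop if $\|A_j\|\le1/r$. Otherwise, take a leading unit eigenvector $e$ of $A_j$ and reveal $z=(e\trans g+\xi)/\sqrt2$, with a fresh $\xi\sim N(0,1)$. With $f_j=M_j^{1/2}e/\sqrt2$, we have $m_{j+1}=m_j+f_jz$ and $M_{j+1}=M_j-f_jf_j\trans$. Hence $\EE_j\Gamma_{j+1}=\Gamma_j-\EE_j(X\trans f_jf_j\trans X)$. By concavity,
\[
\EE_j\log\det\Gamma_{j+1}\le\log\det\Gamma_j-\tfrac12e\trans A_je\le\log\det\Gamma_j-\frac1{2r}.
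\]
The potential is never below $k\log\sigma^2$, and its initial mean is at most $k\log(\sigma^2+2)$. The expected number of steps is therefore at most $2rk\log(1+2/\sigma^2)$. Abandon the procedure after $n_0=C_\varepsilon rk\log(2S/\delta)$ steps. Under the null, this happens with probability at most $\varepsilon$. Denote the final matrices by $M$, $\Gamma$ and $A$.

Under $\theta$, the conditional law of $x$ after $j$ steps is $N(m_j+M_j\theta,M_j)$, and the next measurement is $N(f_j\trans\theta,1)$. The Kullback--Leibler divergence from the null law of the measurements to their law under $\theta$ is thus $\frac12\EE_0\,\theta\trans(I-M)\theta$. Here $0\preceq I-M\preceq I$, and $I-M$ has rank at most $n_0$. By \eqref{eq:P2}, the $\pi$-average of the divergence is at most
\begin{equation}\label{eq:KL}
C_\varepsilon(\gamma\sqrt{n_0}+\zeta n_0),
\end{equation}
and the first term is absent in the diffuse case. When \eqref{eq:KL} is small, Pinsker's inequality reduces the problem to comparing the laws of $Y$ given a completed sequence of measurements.

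\emph{Step 3: the remaining signal.} Given the measurements, $F=\Gamma^{-1/2}Y$ satisfies the hypotheses of Lemma~\ref{lem:regular} under the null, with the above $A$. Under $\theta$, the vector $g$ is shifted by $\vartheta=M^{1/2}\theta$. In the notation of that lemma, $F$ becomes $F+a+\Delta$, where
\[
a_s=\vartheta\trans W_s\vartheta,\qquad\Delta_s=\vartheta\trans(b_s+2W_sg).
\]
Since $\EE|\Delta|^2=\vartheta\trans A\vartheta$, \eqref{eq:P2} gives
\begin{equation}\label{eq:Delta}
\int\EE|\Delta|^2d\pi\le C_\varepsilon(\gamma\sqrt{k/r}+\zeta k),
\end{equation}
again without the first term in the diffuse case.

For a unit vector $w$, we have $w\trans a=\theta\trans MHM\theta$, where $H$ is the matrix of the quadratic part of $w\trans\Gamma^{-1/2}Q$. This matrix has zero diagonal and $\|H\|_\F\le\sqrt k/\sigma$. As $MHM-H$ has rank at most $2n_0$, the absolute diagonal entries of $MHM$ sum to at most $C\sqrt{n_0k}/\sigma$. Also $\|MHM\|_\F\le\|\sum w_sW_s\|_\F\le1$. We will take $r$ polynomial in $k$, so \eqref{eq:P3} gives, for large $N$,
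\begin{equation}\label{eq:a}
\int aa\trans d\pi\preceq C_\varepsilon\gamma^2I_k .
\end{equation}

\emph{Step 4: part (a).} Take $r=C_\varepsilon\log^22k$, so that the last term in Lemma~\ref{lem:regular}(i) is at most $\varepsilon$. Then $\sqrt{n_0}\le C_\varepsilon S^{1/2}\log^{3/2}(2S/\delta)$. Each of \eqref{eq:KL}, \eqref{eq:Delta} and $\int|a|^2d\pi$ is at most $C_\varepsilon c+o(1)$. Lemma~\ref{lem:regular}(i) proves (a) for small $c$.

\emph{Step 5: part (b).} Take $r=C_\varepsilon k^3$. Now \eqref{eq:KL} and \eqref{eq:Delta} are negligible. By both parts of Lemma~\ref{lem:regular}, up to an error $O(\varepsilon)$ and an affine change of variables, the test must distinguish
\begin{equation}\label{eq:limit}
N(0,I_k)\quad\text{from}\quad\int N(\tilde a,I_k)\,d\pi,\qquad\tilde a=(\Cov F)^{-1/2}a .
\end{equation}
The vector $\tilde a$ also satisfies \eqref{eq:a}. Since $\gamma^2k\le2c^2\log k$, for small $c$ we have $|\tilde a|^2\le\frac14\log k$ with $\pi$-probability at least $1-\varepsilon$. Condition $\pi$ on this event. The chi-square divergence in \eqref{eq:limit} is then
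\[
\EE e^{\tilde a\trans\tilde a'}-1\le k^{1/4}\,\EE|\tilde a\trans\tilde a'|\le C_\varepsilon\gamma^2k^{3/4}\le C_\varepsilon c^2,
\]
where $\tilde a'$ is an independent copy. This proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:mah}}

Apply Step 1 above with $\gamma=cS^{-1/4}$. The test now thresholds $T(x)=|Q(x)+\sigma G|^2$. Write $Q_s=c_s+b_s\trans x+x\trans B_sx$, where $B_s$ is now restricted to the coordinates outside $J$. As functions of $x_J$, the vector $b_s$ is affine, and $c_s$ is quadratic with mean zero. Let $V$ be the null variance of $T$ given $x_J$, and put
\[
A=\sum_s(b_sb_s\trans+4B_s^2),\qquad\bar A=\EE_{x_J}A,\qquad\Omega_{st}=\tr B_sB_t .
\]

We first bound $V$ from below through the Hermite expansion of $T$. Its second-order component in $G$ gives $V\ge2k\sigma^4$. Its second-order component in $x$ has matrix $H=A+2\sum c_sB_s$, so $V\ge2\|H\|_\F^2$. Its fourth-order component gives
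\[
V\ge8\|\Omega\|_\F^2+16\sum_{s,t}\tr(B_sB_tB_sB_t)\ge8\|\Omega\|_\F^2-16\Bigl\|\sum_sB_s^2\Bigr\|_\F^2\ge8\|\Omega\|_\F^2-\|\bar A\|_\F^2 .
\]
The quantity $\tr(H\bar A)$ is a quadratic polynomial in $x_J$ with mean $\|\bar A\|_\F^2$. By (F3), the event $\mathcal E=\{\|H\|_\F\ge\|\bar A\|_\F/10\}$ has probability at least $0.99^2/81>0.012$. Without hubs, $H=\bar A$ and $\mathcal E$ is certain. On $\mathcal E$ we have $\|\bar A\|_\F+\|\Omega\|_\F\le C\sqrt V$.

Next, let $x$ have its null law. With $a_s=\theta\trans B_s\theta$ and $\Delta_s=\theta\trans\nabla Q_s(x)$,
\[
T(x+\theta)-T(x)=\theta\trans\nabla T+\tfrac12\theta\trans(\nabla^2T)\theta+2a\trans\Delta+|a|^2 .
\]
We bound the absolute value of each term, averaged over $x$, $G$ and $\pi$. As $T$ has degree four, $\EE|\nabla T|^2+\EE\|\nabla^2T\|_\F^2\le CV$. Also $\EE\sum_i|\partial_i^2T|=2\tr A$. By \eqref{eq:P1} and \eqref{eq:P3}, the first two terms contribute at most $C_\varepsilon\sqrt{\gamma V}+\eta^2\tr A$. The last two are bounded by $|\Delta|^2+2|a|^2$, and
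\[
\EE_{x_J}\int\EE|\Delta|^2d\pi\le C_\varepsilon(\gamma\|\bar A\|_\F+\zeta k),\qquad
\int|a|^2d\pi\le C_\varepsilon\gamma^2\tr\Omega\le C_\varepsilon\gamma^2\sqrt k\,\|\Omega\|_\F .
\]
Hence $1_{\mathcal E}|T(x+\theta)-T(x)|/\sqrt V$ has mean at most $C_\varepsilon\sqrt c+o(1)$. By (F4), $T(x)$ is within $c^{1/4}\sqrt V$ of the threshold with probability at most $Cc^{1/16}$. For small $c$, the decisions at $x$ and at $x+\theta$ therefore agree with probability at least $\PP(\mathcal E)-\varepsilon-o(1)$. When they agree, one of them is an error. Taking $\varepsilon$ small proves the general claim and the claim without hubs.

For a diffuse prior, Steps 2, 3 and the first part of Step 5 lead to \eqref{eq:limit}. The test thresholds a nonconstant quadratic polynomial $T$ of the $k$-dimensional Gaussian vector. By \eqref{eq:a}, the shift by $\tilde a$ changes $T$ in mean absolute value by at most $C_\varepsilon(\gamma+\gamma^2\sqrt k)(\Var\,T)^{1/2}$. Apply (F4) as before.\qed

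\subsection{Proof of Theorem~\ref{thm:inf}}

Apply Lemma~\ref{lem:prior} with $\ell=4$ and $\gamma=c$, and fix $Z$ in its event. Let $y^0$ be uniform signs. Independently for each $i$, set $y_i=\mathrm{sign}(\theta_i)$ with probability $|\theta_i|$, and $y_i=y_i^0$ otherwise. By Lemma~\ref{lem:balance}, it suffices to show that the test makes the same decision at $\bar y$ and $\bar y^0$ with probability $1-O(\varepsilon)$, when $h\sim\pi$.

Let $p$ be harmonic and multilinear of degree at most four, and put $z=y-\theta$. Orthogonality of monomials and \eqref{eq:P1} give
\[
\int\EE\{p(\theta+z)-p(z)\}^2d\pi\le\int\sum_I\{\partial_Ip(\theta)-\partial_Ip(0)\}^2d\pi\le C_\varepsilon c\|p\|^2 .
\]
The pairs $(z_i,y_i^0)$ are independent and centered, and $\EE(z_i-y_i^0)^2\le2\eta$. Thus $\EE\{p(z)-p(y^0)\}^2\le C\eta\|p\|^2$. Together with Lemma~\ref{lem:balance}, this shows that for each fixed $e>0$,
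\begin{equation}\label{eq:stable}
\PP\{|p(\bar y)-p(y^0)|+|p(\bar y^0)-p(y^0)|>e\|p\|/2\}\le C_\varepsilon c/e^2+o(1).
\end{equation}

It remains to keep the statistic away from its threshold. We adapt the restriction argument of \citet{dstw14}. Suppose that a bounded number of coordinates of $y^0$ have been revealed. By (F5), there is a harmonic polynomial $p$ in the other coordinates, of degree at most four, that agrees with $|u|^2-\tau^2$ on the balanced vectors consistent with the revealed values. Fix a small $\kappa>0$. Reveal the at most $4/\kappa$ coordinates with $\|\partial_ip\|^2>\kappa\|p\|^2$, and let $\tilde p$ be the resulting restriction. Call the round successful if
\[
\|\tilde p\|^2\ge\|p\|^2/2\qquad\text{and}\qquad\max_i\|\partial_i\tilde p\|^2\le\kappa^{1/4}\|p\|^2 .
\]
By (F3), the first event has probability at least $9^{-4}/4$. Also by (F3), $\EE\sum_i\|\partial_i\tilde p\|^4\le C\kappa\|p\|^4$, so the second fails with probability at most $C\kappa^{1/2}$. After an unsuccessful round, start again with a new harmonic polynomial. Some round among the first $C\log(1/\varepsilon)$ succeeds with probability at least $1-\varepsilon$.

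Given the first success, Lindeberg replacement and (F4), applied to $\tilde p$, give
\[
\PP\{|p(y^0)|<e\|p\|\}\le Ce^{1/4}+Ce^{-3}\kappa^{1/8}.
\]
Choose $e$ and then $\kappa$ to make this at most $\varepsilon$. For the given $Z$, at most $C_\varepsilon$ polynomials and coordinates can occur in the procedure. On these coordinates $y^0$, $\bar y^0$ and $\bar y$ agree with probability $1-o(1)$. Apply \eqref{eq:stable} to all these polynomials and take $c$ small. Then $p(\bar y)$ and $p(\bar y^0)$ have the same sign with probability $1-O(\varepsilon)$.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Here constants may depend on $d,t_0,t_1,\alpha,\beta$. The price $\lambda$ lies between a positive constant and $\log N$.

\emph{Lower bounds.} Let $\mu$ be uniform. From a compactly supported, continuously differentiable orthonormal wavelet basis, select at scale $2^{-j}$ a number $n_j\asymp2^{jd}$ of wavelets $\psi_{jl}$ with disjoint supports inside the cube. For any signs, the contrast
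\[
h=\varrho_jn_j^{-1/2}\sum_l\pm\psi_{jl}
\]
has $\|h\|_2=\varrho_j$ and $\|h\|_\infty\le C\varrho_j$, and its $t$-H\"older constant is at most $C2^{jt}\varrho_j$. Fix a small $c_0>0$. There are $L\asymp\log N$ integers $j$ for which $(\lambda/N)^{2t/(4t+d)}=c_02^{-jt}$ has a solution $t\in[t_0,t_1]$. Let $\varrho_j$ be the common value. These contrasts give pairs in $\mathcal A(\lambda)$, and $N\varrho_j^2\asymp\lambda\sqrt{n_j}$.

Choose $j$ and the signs uniformly at random. Different scales are orthogonal. Within a scale, $N\langle h,h'\rangle$ is $O(\lambda)$ times a standardized sum of independent signs. Hence
\[
\omega_2(\pi)\le C\lambda L^{-1/2},\qquad\omega_4(\pi)\le C\lambda L^{-1/4}.
\]
Also $N\EE\langle h,g\rangle^2\le C\lambda\max_jn_j^{-1/2}$ for unit $g$. For small $\nu$, the prior is therefore diffuse and Condition (1) holds.

For $S\le\log N$, Theorems~\ref{thm:mah} and~\ref{thm:any}(b) give the lower bounds. Theorem~\ref{thm:inf} gives the last assertion, and hence the lower bound in (a) for $S>\log N$. The lower bound in (b) for $S>\log N$ is the classical one. The chi-square divergence of the full data is at most $\EE e^{N\langle h,h'\rangle}-1\le e^{C\lambda^2}/L$, which tends to zero when $\lambda^2\le c\log L$.

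\emph{Upper bounds.} Use the views of Section~\ref{sec:adapt}, and let $L\asymp\log N$ now be the number of levels. The statistics are $1$-Lipschitz in $u$, so the level at precision $\delta\le1$ holds by construction. It remains to bound the power.

Let $w_s$ be the kernel of $W^{(s)}$, so that $\|w_s\|_2^2\asymp|I_s|$. With probability tending to one, each cube of level $j$ contains at most $C(N/D_j+\log N)$ points. All row sums of the $W^{(s)}$ are then at most $N^{1-c}$, and so $\|W^{(s)}\|+\|W^{(s)}-\widehat W^{(s)}\|_\F\le CN^{1-c}$. The variance of $\|W^{(s)}\|_\F^2$ is $O(N^{4-c})$, so $\|W^{(s)}\|_\F^2\asymp N^2|I_s|$ for all $s$ with probability tending to one. The graphs have disjoint edge sets. The correlation matrix of the standardized counts thus differs negligibly from the identity.

Up to an isometry, $u$ is the decorrelated vector of these $S'$ counts. It has $b_s=0$ and negligible $\|\sum B_s^2\|$, so there are no hubs if $\nu$ is small. Apply Lemmas~\ref{lem:balance}, \ref{lem:gauss} and~\ref{lem:regular}(ii) with $\theta=0$ and $\sigma=1/\log N$. They show that the permutation law of $u$ is within $o(1)$ of $N(0,I_{S'})$ in the Prokhorov metric. The two critical values are therefore at most $\sqrt{S'}+C$ and $C\sqrt{\log2S'}$, with probability tending to one.

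Now take a pair in $\mathcal A(\lambda)$. Let $P_jf$ be the function that averages $f$ over the cubes of level $j$, and put $E_j=\|P_jf\|_2^2$. By the H\"older condition, there is a level $j_*$ with $D_{j_*}\asymp(N/\lambda)^{2d/(4t+d)}$ and $E_{j_*}\ge0.9\|f\|_2^2$. For small $\kappa$ this level is in use, and $ND_{j_*}^{-1/2}E_{j_*}\ge c\lambda$. If $w$ is the kernel of an interval $I$ of levels, then
\[
wh=\sum_{j\in I}D_j^{-1/2}(P_jf-4^{-d}P_{j+1}f),\qquad
\langle h,wh\rangle=\sum_{j\in I}D_j^{-1/2}(E_j-4^{-d}E_{j+1}).
\]
We have $4^{-d}D_j^{-1/2}\le D_{j+1}^{-1/2}/2$, and $E_{j+1}\le E_j/0.9$ for $j\ge j_*$. Consequently,
\begin{equation}\label{eq:signal}
\langle h,wh\rangle\ge0.2\sum_{j\in I}D_j^{-1/2}E_j\qquad\text{whenever }j_*\in I .
\end{equation}
Put $\Psi=N\sum_jD_j^{-1/2}E_j$, summed over all levels in use. For every $I$, we have $N|\langle h,wh\rangle|\le C\Psi$ and, by the Cauchy--Schwarz inequality, $N\|wh\|_2^2\le CN^{-\kappa/2}\Psi$.

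Suppose first that $\Psi\ge L^2$. Apply \eqref{eq:ustat} and \eqref{eq:signal} to $w=\sum_sw_s$. Its standardized count is at least $cL^{3/2}$ with probability tending to one. This count is a linear combination of the $u_s$ with coefficients of unit norm. Hence $|u|\ge\max_s|u_s|\ge cL$, and both tests reject.

Suppose next that $\Psi<L^2$. Then $\|f\|_2$ is negligible, and by the H\"older condition so is $\|h\|_\infty$. By Lemma~\ref{lem:balance} we may take the $Z_i$ to be independent draws from $\mu$. For $W=W^{(s)}$, second moments show that $|W\theta|/N$ and $\theta\trans W\theta/N-N\langle h,w_sh\rangle$ are negligible outside an event of negligible probability. The same holds for $\widehat W$. Indeed, $(W-\widehat W)_{ij}=o_i+o_j$ for $i\ne j$, where
\[
o=\frac{W\mathbf 1}{N-2}-\frac{\mathbf 1\trans W\mathbf 1}{2(N-1)(N-2)}\,\mathbf 1 .
\]
Here $\max_i|o_i|\le CN^{-c}$, $\EE(\mathbf 1\trans\theta)^2\le N$, and $|o\trans\theta|\le C|W\theta|/\sqrt N+CN^{-c}|\mathbf 1\trans\theta|$.

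It follows that $\theta\trans B\theta$ is negligible and that $\Xi_u(\theta)=N^{o(1)}$. Since $K_0\preceq2B$, Lemmas~\ref{lem:balance}, \ref{lem:gauss} and~\ref{lem:regular}(ii) show that $u$ is within $o(1)$ of $N(a,I_{S'})$ in the Prokhorov metric, where $a_s=\theta\trans B_s\theta$. For the interval $I_s$ that contains $j_*$, \eqref{eq:signal} gives $a_s\ge c\lambda(S'/L)^{1/2}$. The Mahalanobis test thus has power at least $1-\beta$ when $\lambda^2S'/L\ge C\sqrt{S'}$. The maximum test has this power when $\lambda^2S'/L\ge C\log2S'$. These are the stated prices.\qed

\medskip
Finally, let $\cH$ be the support of the above prior, with $S\le\log N$. At price $C\lambda_{\rm M}$, a Mahalanobis test succeeds although $\omega_2(\pi)\le CS^{-1/4}$. At price $C\lambda_*$, the maximum test succeeds although $\omega_2(\pi)\le C\{\log(2S)/S\}^{1/2}$. By Theorem~\ref{thm:any}(b) with one view, a single view at precision $N^{-o(1)}$ needs a sample larger by a factor of order at least $S^{1/4}$ in the first case, and $\{S/\log(2S)\}^{1/2}$ in the second. This proves the sharpness claims that follow Corollary~\ref{cor:fuse}.

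\begin{thebibliography}{99}\small
\bibitem[Bhattacharya(2020)]{bh20} Bhattacharya, B.~B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. \emph{Ann. Statist.}, 48.
\bibitem[Buchholz(2001)]{buchholz01} Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.}, 319.
\bibitem[Cai et~al.(2024)]{mates} Cai, Z., Fei, W., and Zhou, D. (2024). MATES: Multi-view aggregated two-sample test. arXiv:2412.16684.
\bibitem[Carbery and Wright(2001)]{cw01} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.}, 8.
\bibitem[Chatterjee and Bhattacharya(2023)]{cb23} Chatterjee, A. and Bhattacharya, B.~B. (2023). Boosting the power of kernel two-sample tests. arXiv:2302.10687.
\bibitem[Chen and Friedman(2017)]{cf17} Chen, H. and Friedman, J.~H. (2017). A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.}, 112.
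\bibitem[De et~al.(2014)]{dds14} De, A., Diakonikolas, I., and Servedio, R.~A. (2014). Deterministic approximate counting for juntas of degree-2 polynomial threshold functions. \emph{IEEE Conference on Computational Complexity}.
\bibitem[Diakonikolas et~al.(2025)]{dklp25} Diakonikolas, I., Kane, D.~M., Liu, S., and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. \emph{IEEE Symposium on Foundations of Computer Science}.
\bibitem[Diakonikolas et~al.(2014)]{dstw14} Diakonikolas, I., Servedio, R.~A., Tan, L.-Y., and Wan, A. (2014). A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. \emph{Theory Comput.}, 10.
\bibitem[Eldan(2020)]{eldan20} Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176.
\bibitem[Filmus and Mossel(2019)]{fm19} Filmus, Y. and Mossel, E. (2019). Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields}, 175.
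\bibitem[Friedman and Rafsky(1979)]{fr79} Friedman, J.~H. and Rafsky, L.~C. (1979). Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.}, 7.
\bibitem[Gretton et~al.(2012)]{gretton12} Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B., and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13.
\bibitem[Hagrass et~al.(2024)]{hsl24} Hagrass, O., Sriperumbudur, B.~K., and Li, B. (2024). Spectral regularized kernel two-sample tests. \emph{Ann. Statist.}, 52.
\bibitem[Hoeffding(1963)]{hoeffding63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58.
\bibitem[Ingster(2000)]{ingster00} Ingster, Y.~I. (2000). Adaptive chi-square tests. \emph{J. Math. Sci.}, 99.
\bibitem[Ingster and Suslina(2003)]{is03} Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
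\bibitem[Kanekar(2025)]{kanekar25} Kanekar, R.~R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.
\bibitem[Kunisky et~al.(2019)]{kwb19} Kunisky, D., Wein, A.~S., and Bandeira, A.~S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem[Mossel et~al.(2010)]{moo10} Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.}, 171.
\bibitem[Nourdin and Peccati(2012)]{np12} Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\bibitem[O'Donnell(2014)]{od14} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Schrab et~al.(2023)]{schrab23} Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., and Gretton, A. (2023). MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.}, 24.
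\bibitem[Spokoiny(1996)]{spokoiny96} Spokoiny, V.~G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.}, 24.
\bibitem[Szab\'o et~al.(2023)]{svv23} Szab\'o, B., Vuursteen, L., and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. \emph{Ann. Statist.}, 51.
\bibitem[Tropp(2015)]{tropp15} Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8.
\bibitem[Wu et~al.(2026)]{wu26} Wu, C., Cai, Z., Chen, H., and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.
\bibitem[Yan and Zhang(2023)]{yz23} Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: Interplay between moment discrepancy and dimension-and-sample orders. \emph{Biometrika}, 110.
\end{thebibliography}
\end{document}
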